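# A short proof of the discrete multivariate mean value theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Talman and Yang proved that a simplicially positive maximum component sign preserving function on the integer lattice has a zero if each component is nonpositive on the corresponding lower face of a box and nonnegative on the opposite face. We give a self-contained proof, valid for every integral triangulation, that consists of one labeling rule and one parity count. It uses no interpolation, no pivoting and no continuous fixed point theorem. The same argument proves their existence theorem for the discrete complementarity problem without the first of its two sign preservation assumptions.

*Keywords:* Discrete zero point; Mean value theorem; Integer labeling; Sperner's lemma; Complementarity

## 1. Introduction

The elementary route to the fixed point theorem of Brouwer has two stages. A parity count, due to Sperner (1928), produces a simplex whose vertices carry all labels, and a limit argument then produces a fixed point. The same two stages give the multivariate mean value theorem of Poincaré and Miranda; see Kulpa (1997). For a function on a lattice one may hope that the first stage is enough.

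The problem considered here is to find an integral vector $x$ with $f(x)=0^n$, where $f$ maps $\mathbb{Z}^n$ to $\mathbb{R}^n$. Iimura (2003) and Iimura et al. (2005) treated *direction preserving* functions, for which no component takes opposite signs at neighboring points. Danilov and Koshevoy (2004) and Yang (2004) obtained related and more general results by topological methods. Talman and Yang (2009) showed that, under a sign condition on the faces of a box, it suffices to control the largest component, and only where it is positive. This is their *discrete multivariate mean value theorem*.

Their proof adapts the $2n$-ray algorithm with vector labeling. It follows lexicographic pivot steps through cones indexed by sign vectors, reaches a zero of the piecewise linear extension of $f$, and then shows that a vertex is a zero of $f$. The algorithm can be replaced by an appeal to the Poincaré–Miranda theorem, but this only moves the work. Written out along the elementary route, that proof needs a labeling, a parity count, a limit argument, the piecewise linear extension and the return to a vertex.

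The aim of this paper is to prove the theorem with the labeling and the count alone. A point of the box gets label $0$ if $f\leqslant 0^n$ there. The other labels are chosen so that a point with label $j$ forces $f_j\geqslant 0$ at its neighbors in the box. In a simplex carrying all labels, the vertex with label $0$ is therefore an exact zero. We label a whole orthant rather than the box, so the upper faces of the box play no part in the count.

The tools are classical. The count is Sperner's, carried out on an orthant; Kuhn (1960) gave a version for the cube. Labeling by a largest component and using artificial labels outside the domain are familiar from simplicial algorithms; see Todd (1976). The closest earlier works already obtain exact discrete solutions by combinatorial arguments. Van der Laan et al. (2006), Chen and Deng (2006) and Kawasaki (2019) do so for direction preserving maps, and Kawasaki states explicitly that a completely labeled simplex has a fixed point among its vertices. Iimura et al. (2010) derive zero point theorems on a discrete simplex and simplotope from lemmas of Sperner type. Our contribution is a labeling that brings the theorem of Talman and Yang, with its one-sided hypothesis, directly within reach of this method.

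Section 2 fixes the terminology and Section 3 proves the theorem. Section 4 treats complementarity and equilibrium, and Section 5 contains final remarks.

## 2. Basic concepts

Let $N=\{1,\ldots,n\}$. We write $0^n$ for the zero vector and $e(j)$ for the $j$th unit vector. Inequalities between vectors are componentwise.

A *$k$-simplex* is the convex hull of $k+1$ affinely independent points, its *vertices*. A nonempty subset of the vertices spans a *face*, which is a *facet* if exactly one vertex is omitted. A *triangulation* $\mathscr{T}$ of an $n$-dimensional convex set is a locally finite family of $n$-simplices whose union is that set and any two of which are disjoint or meet in a common face. Faces of members of $\mathscr{T}$ are also called simplices of $\mathscr{T}$, and all simplices below are of this kind. Two vertices of one simplex are *simplicially connected*. The triangulation is *integral* if all vertices lie in $\mathbb{Z}^n$ and simplicially connected points differ by at most one in each coordinate.

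**Definition 2.1** (Talman and Yang, 2009). Let $X\subseteq\mathbb{Z}^n$. A function $f:X\to\mathbb{R}^n$ is *simplicially positive maximum component sign preserving* with respect to an integral triangulation $\mathscr{T}$ if, for all simplicially connected $x,y\in X$ and all $j\in N$,
$$f_j(x)=\max_{h\in N}f_h(x)>0\quad\Longrightarrow\quad f_j(y)\geqslant 0. \tag{2.1}$$

Given $l\in\mathbb{Z}^n$, put
$$A_k=\{x\in\mathbb{R}^n\mid x\geqslant l,\ x_h=l_h\text{ for all }h>k\},\qquad k=0,1,\ldots,n.$$
Thus $A_0=\{l\}$, and $A_n$ is the orthant with corner $l$. We need one standard fact about triangulations, and include its proof for completeness.

**Lemma 2.2.** *Let $\mathscr{T}$ be an integral triangulation of $\mathbb{R}^n$ or of $A_n$. Then each $A_k$ is a union of simplices. For $k\geqslant1$, a $(k-1)$-simplex $\tau$ in $A_k$ is a facet of exactly one $k$-simplex in $A_k$ if $\tau$ lies in a hyperplane $x_j=l_j$ with $j\leqslant k$, and of exactly two otherwise.*

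**Proof.** By integrality, no simplex has vertices strictly on both sides of a hyperplane $x_h=l_h$. Hence a simplex meets $A_k$ in a face or not at all, which gives the first claim.

In the affine hull of $A_k$, take a sufficiently small ball around the barycenter of $\tau$. It meets only simplices that have $\tau$ as a face, and $\tau$ cuts it into two open halves. The set $A_k$ contains one half in the first case and both halves in the second. By the first claim, these halves are covered by the $k$-simplices in $A_k$ with facet $\tau$. Each such simplex contains one half and misses the other, and two of them meet only in $\tau$. $\square$

## 3. The discrete multivariate mean value theorem

For $l,u\in\mathbb{Z}^n$ with $l\leqslant u$, let $D=\{x\in\mathbb{Z}^n\mid l\leqslant x\leqslant u\}$.

**Theorem 3.1.** *Let $f:D\to\mathbb{R}^n$ be simplicially positive maximum component sign preserving with respect to an integral triangulation $\mathscr{T}$ of $\mathbb{R}^n$ or of $A_n$. Suppose that, for all $x\in D$ and $j\in N$, we have $f_j(x)\leqslant0$ when $x_j=l_j$ and $f_j(x)\geqslant0$ when $x_j=u_j$. Then $f$ has a zero in $D$.*

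Theorem 3.1 of Talman and Yang (2009) follows by restricting their function to $D$. Their assumption $u_h>l_h+1$ is not needed.

For the proof, give each integral point $x\geqslant l$ the label
$$L(x)=\begin{cases}
0, & \text{if } x\in D \text{ and } f(x)\leqslant 0^n,\\
\text{the least } j \text{ with } f_j(x)=\max_h f_h(x), & \text{if } x\in D \text{ and } \max_h f_h(x)>0,\\
\text{the least } j \text{ with } x_j>u_j, & \text{if } x\notin D.
\end{cases} \tag{3.1}$$
An $n$-simplex in $A_n$ is *complete* if its vertices carry all the labels $0,1,\ldots,n$.

**Lemma 3.2.** *Under the assumptions of Theorem 3.1, the vertex with label $0$ of a complete simplex is a zero of $f$.*

**Proof.** Call this vertex $y$. Then $y\in D$ and $f(y)\leqslant0^n$. Fix $j\in N$ and let $x$ be the vertex with label $j$. If $x\in D$, then $f_j(y)\geqslant0$ by (2.1). If $x\notin D$, then $u_j\geqslant y_j\geqslant x_j-1\geqslant u_j$, so $y_j=u_j$ and again $f_j(y)\geqslant0$. Hence $f(y)=0^n$. $\square$

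It remains to find a complete simplex. Call a labeling of the integral points of $A_n$ by $0,1,\ldots,n$ *proper* if

1. only finitely many points have label $0$, and
2. every point $x$ with label $j\in N$ satisfies $x_j>l_j$.

The labeling (3.1) is proper. Indeed, label $0$ occurs only in $D$. A point with label $j\in N$ has $f_j(x)>0$ or $x_j>u_j$, and either inequality excludes $x_j=l_j$.

**Lemma 3.3.** *For any integral triangulation of $\mathbb{R}^n$ or of $A_n$, a proper labeling has an odd number of complete simplices.*

**Proof.** By property 2, only the labels $0,\ldots,k$ occur in $A_k$. Let $\mathscr{C}_k$ be the set of $k$-simplices in $A_k$ that carry all of them. Then $\mathscr{C}_0$ consists of the single point $l$, so it suffices to show that $|\mathscr{C}_k|$ and $|\mathscr{C}_{k-1}|$ have the same parity for $k=1,\ldots,n$.

Call a $(k-1)$-simplex in $A_k$ a *door* if its labels are $0,\ldots,k-1$. Let $m$ be the number of pairs $(\sigma,\tau)$ in which $\sigma$ is a $k$-simplex in $A_k$ and the door $\tau$ is a facet of $\sigma$. All the numbers involved are finite by property 1, because every simplex counted has a vertex with label $0$.

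A member of $\mathscr{C}_k$ has exactly one door. Any other $k$-simplex in $A_k$ that has a door repeats one of the labels $0,\ldots,k-1$, and so has exactly two. Thus $m\equiv|\mathscr{C}_k| \pmod 2$.

A door cannot lie in a hyperplane $x_j=l_j$ with $1\leqslant j<k$, since it has a vertex with label $j$. The doors in the hyperplane $x_k=l_k$ are precisely the members of $\mathscr{C}_{k-1}$. By Lemma 2.2, each of these belongs to one pair, and every other door belongs to two. Thus $m\equiv|\mathscr{C}_{k-1}| \pmod 2$. $\square$

Lemma 3.3 supplies a complete simplex, and Lemma 3.2 finds a zero among its vertices. This completes the proof of Theorem 3.1.

The argument is constructive, by the usual path-following reading of Sperner's count (Cohen, 1967; Kuhn, 1969). Form a finite graph whose nodes are the point $l$ and, for $k=1,\ldots,n$, the $k$-simplices in $A_k$ that have a door as a facet. Join two $k$-simplices if they share such a facet. Also join each member of $\mathscr{C}_{k-1}$ to the $k$-simplex in $A_k$ of which it is a facet. The point $l$ and the complete simplices have degree one, and all other nodes have degree two. Hence the path starting at $l$ ends at a complete simplex.

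The fixed point theorem of Talman and Yang follows by applying Theorem 3.1 to $f(x)=x-g(x)$.

**Theorem 3.4.** *Let $g$ map $D$ into its convex hull, and let $x\mapsto x-g(x)$ be simplicially positive maximum component sign preserving with respect to an integral triangulation of $\mathbb{R}^n$. Then $g$ has a fixed point.*

## 4. Applications

The *discrete complementarity problem* for $f:\mathbb{Z}^n_+\to\mathbb{R}^n$ asks for $y\in\mathbb{Z}^n_+$ with $f(y)\geqslant0^n$ and $y\cdot f(y)=0$. Write $S^+(x)=\{h\in N\mid x_h>0\}$.

Theorem 4.2 of Talman and Yang (2009) imposes two conditions on simplicially connected points $x$ and $y$. The first is that $f_j(x)f_j(y)\geqslant0$ whenever $x_j=0$. The second is
$$j\in S^+(x)\ \text{ and }\ f_j(x)=\max_{h\in S^+(x)}f_h(x)>0\quad\Longrightarrow\quad f_j(y)\geqslant0. \tag{4.1}$$
The next theorem shows that the first can be dropped.

**Theorem 4.1.** *Let $f:\mathbb{Z}^n_+\to\mathbb{R}^n$ satisfy (4.1) for all simplicially connected points $x,y$ of an integral triangulation of $\mathbb{R}^n_+$. Suppose there is $u\in\mathbb{Z}^n_+$ such that $f_j(x)\geqslant0$ whenever $x\in\mathbb{Z}^n_+$, $x\leqslant u$ and $x_j=u_j$. Then the discrete complementarity problem has a solution $y\leqslant u$.*

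**Proof.** Take $l=0^n$ and label the points outside $D$ as in (3.1). Give $x\in D$ the label $0$ if $f_h(x)\leqslant0$ for all $h\in S^+(x)$. Otherwise give it the least index that maximizes $f_h(x)$ over $S^+(x)$. This labeling is proper, so Lemma 3.3 yields a complete simplex. Let $y$ be its vertex with label $0$.

For $j\in N$, consider the vertex with label $j$. If it lies in $D$, then $f_j(y)\geqslant0$ by (4.1). If not, then $y_j=u_j$ as in Lemma 3.2, and again $f_j(y)\geqslant0$. So $f(y)\geqslant0^n$. Since $y$ has label $0$, we get $f_h(y)=0$ for all $h\in S^+(y)$, and therefore $y\cdot f(y)=0$. $\square$

Their second application is to an economy with $n$ indivisible goods and money, described by an excess demand function $z:\mathbb{Z}^n_+\to\mathbb{Z}^n$. A *discrete Walrasian equilibrium* is a price vector $p\in\mathbb{Z}^n_+$ with $z(p)=0^n$. Theorem 3.1 with $f=-z$, $l=0^n$ and $u=(M,\ldots,M)$ recovers their existence result.

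**Theorem 4.2.** *Suppose that $z_j(p)=\min_h z_h(p)<0$ implies $z_j(q)\leqslant0$ for all simplicially connected points $p,q$ of an integral triangulation of $\mathbb{R}^n_+$. Suppose also that, for some positive integer $M$ and all $j\in N$, we have $z_j(p)\geqslant0$ when $p_j=0$ and $z_j(p)\leqslant0$ when $p_j=M$. Then a discrete Walrasian equilibrium exists.*

## 5. Concluding remarks

We have derived the discrete multivariate mean value theorem from the labeling (3.1) and one parity count. Maximality of a component served only to select a label. Hence (2.1) can be replaced in Theorem 3.1 by a weaker requirement: whenever $x\in D$ and $f(x)$ has a positive component, there is some $j$ with $f_j(x)>0$ such that $f_j(y)\geqslant0$ for all $y\in D$ simplicially connected to $x$.

The path described in Section 3 always starts at the corner $l$. The algorithm of Talman and Yang can start at any interior integral point of the box, which remains an advantage in computation when a good initial guess is available.
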